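# One Dimension Is Enough: A Scalar-to-Vector Meta-algorithm for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we reduce online convex optimization in any dimension to a game on an interval. Pedramfar and Aggarwal showed that an algorithm for linear (or quadratic) losses on a convex set $\mathcal K\subseteq\mathbb R^d$ also handles convex (or strongly convex) losses on $\mathcal K$. We show that a one-dimensional algorithm is enough. Our meta-algorithm runs $3d$ copies of it, uses one subgradient per round, and loses only a universal constant, for every comparator and on every time interval. As a consequence, when comparators are constrained by any concave, monotone and homogeneous function of their squared distances, the min-max regret on every convex domain is within a universal constant of the min-max regret on an interval of the same diameter. We also show that concavity cannot be dropped, and that the best constant of such a reduction lies between Grothendieck's constant and twice that constant.

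## 1 Introduction

In online convex optimization, an agent picks a point of a convex set $\mathcal K\subseteq\mathbb R^d$ in each of $T$ rounds, and an adversary answers with a convex loss. Pedramfar and Aggarwal [15] organize this subject around meta-algorithms, which carry guarantees from one setting to another. Their main theorem bounds the regret on $\mu$-strongly convex losses, for $\mu\ge0$, by the regret on quadratic losses, which are linear when $\mu=0$. This removes the shape of the losses from the problem. However, the base algorithm must still solve a $d$-dimensional problem on $\mathcal K$.

Here we remove the dimension and the shape of the domain as well. There are three main results.

**(I)** Theorem 1 replaces the $d$-dimensional base algorithm of [15] with an arbitrary algorithm on an interval, which needs a guarantee only against oblivious adversaries. The result covers all $\mu\ge0$, all comparators, all time intervals and fully adaptive adversaries. The loss is a universal constant, with no factor of $\log d$ or $\log T$.

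**(II)** Theorem 2 shows that the min-max regret is that of the one-dimensional game, up to a universal constant, for a large family of comparator classes. The family includes bounded total variation and bounded Dirichlet energy on every weighted graph. The vertices may be visited in a known or an adversarial order.

**(III)** Theorems 3 and 4 mark the limits of these results. A round-by-round reduction must use at least $d$ copies and must lose Grothendieck's constant. Without the concavity hypothesis, the gap in Theorem 2 can be of order $\sqrt d$.

Section 8 gives applications. One is a formula for the min-max regret on any graph in any dimension. For tasks arranged on an $m\times m$ grid, it gives a tight rate that contains the factor $(\log m)^{3/4}$.

**Related works:** The min-max equivalence of linear and convex losses goes back to [1]. The reduction of [15] was extended to some non-convex classes in [16], again with a $d$-dimensional base algorithm.

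Two reductions to scalar problems are standard. Running one learner per coordinate [18] can lose a power of $d$ in Euclidean geometry. The magnitude–direction reduction of Cutkosky and Orabona [7] is dimension-free, but it still needs a learner on the $d$-dimensional ball.

Dimension-free min-max rates have instead been established one comparator class at a time. Examples are static regret [1] and path length with $\mu=0$ [22]. For path length with $\mu>0$, the bounds of [2, 3] contain powers of $d$. These were removed in 2026 [19, 20], with rates that are tight up to logarithmic factors. Those arguments use intervals or switches in time. We know of no earlier result that covers general graphs, or that removes the dimension for an arbitrary base algorithm.

Our construction borrows several ideas. Bounded representations of Euclidean vectors are due to Kashin [12], and we compute them by the truncation scheme of Lyubarskii and Vershynin [14]. They were applied to stochastic optimization in [11]. It is known that a three-way Kashin splitting yields Grothendieck's inequality (see [17]), and Blei [4] constructed bounded continuous representations of the inner product. The distance penalty and the gradient correction come from [7, 6], and centering the quadratic term at the played point follows [21].

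## 2 Background and Notations

Throughout, $\mathcal K\subseteq\mathbb R^d$ is compact and convex, with diameter $D>0$. We put the origin at the midpoint of a diameter. Thus $\pm\frac D2e\in\mathcal K$ for a unit vector $e$, and $\|x\|\le D$ on $\mathcal K$. We write $I=[-D/2,D/2]$, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\Pi_A$ for Euclidean projection onto $A$. The symbols $\epsilon_t$ denote independent uniform signs.

A vector $g$ is a $\mu$-subgradient of $f$ at $x$ if
$$f(x)-f(u)\le\langle g,x-u\rangle-\tfrac\mu2\|x-u\|^2\qquad\text{for all }u\in\mathcal K.\tag{1}$$
Fix $G>0$ and $\mu\ge0$. Let $\mathbf F$ be the class of functions that have a $\mu$-subgradient of norm at most $G$ at every point of $\mathcal K$. We assume $\mu D\le G/2$. If $\mathbf F$ is nonempty then $\mu D\le2G$, so this assumption costs at most a factor of four in $G$.

The space $\mathbb R^N$, whose coordinates index the copies of the base algorithm, carries the **normalized** inner product $\langle w,w'\rangle=\frac1N\sum_iw_iw_i'$ and its norm. As usual, $\|w\|_\infty=\max_i|w_i|$.

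## 3 Problem Setup

We allow side information. A finite set $\mathcal X$ of contexts and a nonempty set $\Xi\subseteq\mathcal X^T$ of admissible context sequences are known to both players. In round $t$, the adversary reveals $\xi_t$ and the agent plays $x_t\in\mathcal K$. The adversary, who is fully adaptive, then chooses $f_t\in\mathbf F$ and reveals a $\mu$-subgradient $g_t$ at $x_t$ with $\|g_t\|\le G$.

A comparator is a map $u:\mathcal X\to\mathcal K$. For a set $\mathcal U$ of comparators, define
$$\mathcal R^{\mathcal A}_{\mathbf F}(\mathcal U)[a,b]=\sup_{\text{adversaries}}\mathbb E\Big[\sup_{u\in\mathcal U}\sum_{t=a}^b\big(f_t(x_t)-f_t(u(\xi_t))\big)\Big].$$
We write $u$ for $\{u\}$ and omit $[a,b]$ when it is $[1,T]$. The setting of [15], which includes static, dynamic and adaptive regret, is the case $\Xi=\{(1,\dots,T)\}$.

The **scalar game** has the same contexts and the domain $I$. Its losses are
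$$q_c(v)=cv+\tfrac\mu2v^2,\qquad |c|\le G/2,$$
and its adversary is oblivious. After playing, the agent observes $c$, or equivalently the derivative at its action. We denote regret in this game by $\mathcal R_{\rm sc}$.

**Definition 1.** Let $\Phi:[0,\infty)^{\mathcal X\times\mathcal X}\to[0,\infty)$ be nondecreasing, positively homogeneous of degree one, and concave. The associated *variation* of a vector- or scalar-valued comparator is
$$S(u)=\Phi\Big(\big(\|u(\xi)-u(\xi')\|^2\big)_{\xi,\xi'\in\mathcal X}\Big)^{1/2}.$$

The main examples are the graph variations
$$S(u)=\Big(\sum_{\xi,\xi'}w_{\xi\xi'}\|u(\xi)-u(\xi')\|^\alpha\Big)^{1/\alpha},\qquad w\ge0,\quad 0<\alpha\le2.\tag{2}$$
Path length is the case of a path with $\alpha=1$. A minimum of variations is also a variation. This covers, for instance, the length of a minimum spanning tree on the points $u(\xi)$.

## 4 Re-statement of Previous Results: Linear to convex

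Theorem 2 of [15] says that, against fully adaptive adversaries, the regret of a semi-bandit algorithm on $\mathbf F$ is at most its regret on the losses $y\mapsto\langle g,y-x\rangle+\frac\mu2\|y-x\|^2$ over $\mathcal K$. Its proof sums (1) over the rounds. We will bound the right side of (1) in turn by an average of scalar regrets.

We also use the following classical identity (see [5, Chapter 8]). Appendix A recalls its proof.

**Lemma 1.** Let $\mu=0$ and let $\Xi$ consist of one sequence. For every nonempty set $\mathcal V$ of maps $\mathcal X\to I$,
$$\inf_{\mathcal A}\mathcal R^{\mathcal A}_{\rm sc}(\mathcal V)=\frac G2\,\mathbb E\sup_{v\in\mathcal V}\sum_{t=1}^T\epsilon_tv(\xi_t).$$

## 5 Scalar to vector with fully adaptive adversary

A scalar algorithm needs both bounded gradients and bounded comparators. We therefore need to spread both kinds of vectors evenly over the copies without changing their inner product. The next lemma does this by adding corrections from two orthogonal subspaces. Set
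$$N=3d,\qquad L=72,\qquad M=30L,\qquad \beta=\frac1{8ML^2},\qquad C=64M^2L^2 .$$

**Lemma 2.** There is an orthogonal decomposition $\mathbb R^N=E\oplus F_1\oplus F_2$ into $d$-dimensional subspaces with the following property. For $k\in\{1,2\}$ and $r\ge0$, there is an $L$-Lipschitz map $\kappa_{k,r}:\{u\in E:\|u\|\le r\}\to\mathbb R^N$ such that
$$\kappa_{k,r}(u)\in u+F_k,\qquad\|\kappa_{k,r}(u)\|_\infty\le Mr .$$

The proof is in Appendix B. We identify $\mathbb R^d$ isometrically with $E$ and define
$$\psi=(\psi_1,\dots,\psi_N)=\beta\,\kappa_{1,D}\quad\text{on }\mathcal K.$$
Since $\beta M\le1/2$ and $(\beta L)^2=1/C$, each $\psi_i$ maps $\mathcal K$ into $I$, and
$$\frac1N\sum_{i=1}^N\big(\psi_i(x)-\psi_i(y)\big)^2\le\frac1C\|x-y\|^2.\tag{3}$$

> **Meta-algorithm 1: Scalar to vector, $\mathtt{STV}(\mathcal A)$**
>
> **Input:** a scalar algorithm $\mathcal A$. If it is randomized, replace its action by its mean action on the given contexts and past coefficients. Start $N$ copies.
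>
> For $t=1,\dots,T$:
>
> 1. Pass $\xi_t$ to all copies and collect their actions in $p_t\in\mathbb R^N$.
> 2. Find $z_t\in E\oplus F_1$ minimizing $\sum_i|p_{t,i}-\beta z_{t,i}|$. Find also a dual solution $s_t\in F_2\cap[-1,1]^N$, satisfying $s_{t,i}(p_{t,i}-\beta z_{t,i})=|p_{t,i}-\beta z_{t,i}|$ for all $i$.
> 3. Let $y_t=\Pi_Ez_t$. Play $x_t=\Pi_{\mathcal K}y_t$ and observe $g_t$.
> 4. Let $n_t=(y_t-x_t)/\|y_t-x_t\|$, or $n_t=0$ if $y_t=x_t$. Set $\tilde g_t=g_t+\max\{0,-\langle g_t,n_t\rangle\}\,n_t$.
> 5. Set $h_t=\kappa_{2,\|g_t\|}(\tilde g_t)+M\|g_t\|\,s_t$.
> 6. Pass $c_{t,i}=h_{t,i}/(8M)-\mu\psi_i(x_t)$ to copy $i$.

**Theorem 1.** Let $\mathcal A$ be any scalar algorithm and let $\mathcal A'=\mathtt{STV}(\mathcal A)$. For every comparator $u$ and all $1\le a\le b\le T$,
$$\mathcal R^{\mathcal A'}_{\mathbf F}(u)[a,b]\le\frac CN\sum_{i=1}^N\mathcal R^{\mathcal A}_{\rm sc}(\psi_i\circ u)[a,b].$$
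More precisely, for any $p_t\in\mathbb R^N$ and any $\|g_t\|\le G$, we have $|c_{t,i}|\le G/2$, and every point $w\in\mathcal K$ satisfies
$$\langle g_t,x_t-w\rangle-\frac\mu2\|x_t-w\|^2\le\frac CN\sum_{i=1}^N\Big(q_{c_{t,i}}(p_{t,i})-q_{c_{t,i}}(\psi_i(w))\Big).\tag{4}$$

The proof is in Appendix C. For any variation $S$, concavity and monotonicity of $\Phi$ together with (3) give
$$\frac1N\sum_{i=1}^NS(\psi_i\circ u)^2\le S(u)^2.\tag{5}$$
Jensen's inequality now yields the following.

**Corollary 1.** Let $S$ be a variation and let $\rho$ be concave and nondecreasing. If $\mathcal R^{\mathcal A}_{\rm sc}(v)[a,b]\le\rho(S(v)^2)$ for all $v:\mathcal X\to I$, then $\mathcal R^{\mathcal A'}_{\mathbf F}(u)[a,b]\le C\rho(S(u)^2)$ for all $u:\mathcal X\to\mathcal K$.

**Remark 1.** Inequality (4) allows the base algorithm to play outside $I$, while $\mathcal A'$ still plays in $\mathcal K$. It also holds when $g_t$ is a stochastic $\mu$-subgradient bounded by $G$. Taking expectations, as in [15, Theorem 5], extends the regret bound to such feedback against oblivious adversaries.

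## 6 Scalar min-max regret to vector min-max regret

Fix a variation $S$ and a budget $P\ge0$. Define
$$V(\mathcal K)=\inf_{\mathcal A}\mathcal R^{\mathcal A}_{\mathbf F}\big(\{u:\mathcal X\to\mathcal K\mid S(u)\le P\}\big),$$
$$V_{\rm sc}=\inf_{\mathcal A}\mathcal R^{\mathcal A}_{\rm sc}\big(\{v:\mathcal X\to I\mid S(v)\le P\}\big).$$
The second quantity depends on $\mathcal K$ only through its diameter.

**Theorem 2.** For every dimension, domain, variation, budget and set of context sequences,
$$V_{\rm sc}\le V(\mathcal K)\le170\,C\,V_{\rm sc}.$$
The lower bound holds even if the adversary is oblivious and the agent observes each loss function in full.

The proof is in Appendix D. The two games have the same parameters $T,G,\mu,D$ and $P$, and the constant is uniform as $\mu\to0$.

## 7 Limits of the reduction

The reduction in [15] loses nothing, whereas ours loses a constant. We now show that this is unavoidable for any inequality of the form (4).

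**Definition 2.** A *scalar reduction with constant $C'$* for $\mathbb B\subset\mathbb R^d$ consists of an integer $N$ and a map $\psi:\mathbb B\to[-1,1]^N$ with the following property. For each $p\in[-1,1]^N$ there is $x\in\mathbb B$ such that, for each $g\in\mathbb B$, some $c\in[-1,1]^N$ satisfies
$$\langle g,x-u\rangle\le\frac{C'}N\sum_ic_i\big(p_i-\psi_i(u)\big)\qquad\text{for all }u\in\mathbb B.\tag{6}$$

Grothendieck's constant $K_G(d)$ is the least $K$ such that
$$\sum_{k,j}a_{kj}\langle g_k,u_j\rangle\le K\max_{\sigma_k,\tau_j=\pm1}\sum_{k,j}a_{kj}\sigma_k\tau_j$$
for all real matrices $(a_{kj})$ and all $g_k,u_j\in\mathbb B$. It is nondecreasing in $d$, with a limit between $1.67$ and $1.79$ [17].

**Theorem 3.** Every scalar reduction has $N\ge d$. The infimum of the constants of scalar reductions lies in $[K_G(d),\,2K_G(d)]$.

The next result concerns the hypothesis of Theorem 2.

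**Theorem 4.** Let $d\ge2$, $\mathcal K=\mathbb B$ and $\mu=0$. There are a horizon $T$ and a nondecreasing, positively homogeneous $\Phi$ such that, with $\Xi=\{(1,\dots,T)\}$ and $P=1$,
$$V(\mathcal K)\ge\tfrac25\sqrt{d-1}\;V_{\rm sc}>0.$$

Both proofs are in Appendix E.

## 8 Applications

**Path length:** For $\mu>0$, the scalar game is square-loss regression with labels $-c/\mu\in[-B,B]$, where $B=G/(2\mu)$. Against sequences of path length $P$, Baby and Wang [2] obtain square-loss regret $\widetilde O(B^2+B^{4/3}T^{1/3}P^{2/3})$ without knowing $P$. Corollary 1 and Remark 1 turn this into
$$\widetilde O\big(G^2/\mu+G^{4/3}\mu^{-1/3}T^{1/3}P^{2/3}\big)$$
on every convex domain. This recovers the dimension-free rate of [19, 20], up to logarithmic factors, from the earlier scalar result.

**Arbitrary graphs:** For convex losses and a known order of contexts, we get a formula for the min-max regret.

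**Corollary 2.** Let $\mu=0$ and let $\Xi$ consist of one sequence. For every variation, with universal implied constants,
$$V(\mathcal K)=\Theta\Big(G\;\mathbb E\sup\Big\{\sum_{t=1}^T\epsilon_tv(\xi_t)\;:\;v:\mathcal X\to I,\ S(v)\le P\Big\}\Big).$$
For the graph variations (2) with $1\le\alpha\le2$, a randomized algorithm attains this order. Given the decomposition in Lemma 2, each of its rounds requires one projection onto $\mathcal K$, two linear programs, and $O(dT\log^2(2dT))$ convex programs in $|\mathcal X|$ variables.

**Tasks on a grid:** Let the contexts be the points of $[m]^2\subset\mathbb Z^2$, together with one point $\star$ that represents all of $\mathbb Z^2\setminus[m]^2$. Let $S(u)$ be the sum of $\|u(\xi)-u(\xi')\|$ over the edges of $\mathbb Z^2$. Suppose that each task in $[m]^2$ occurs $n$ times in a known order, so that $T=nm^2$.

**Corollary 3.** Let $\mu=0$, let $m$ exceed a universal constant, and suppose $n\ge m^2$ and $P\le Dm^{3/2}/4$. In every dimension and on every domain of diameter $D$,
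$$V(\mathcal K)=\Theta\big(GD\sqrt T+GP\sqrt n\,(\log m)^{3/4}\big).$$

The exponent $3/4$ comes from a scalar theorem of Ding and Wirth [9], which is closely related to the matching theorem of Leighton and Shor [13]. It carries over because Theorem 2 loses no logarithm. Both corollaries are proved in Appendix F.

## 9 Conclusions

Algorithms for online convex and strongly convex optimization can be designed on an interval and then transferred to any convex domain at a constant cost. For comparator classes defined by a variation, the transfer preserves the order of the min-max regret.

Our constant $C$ is about $1.5\cdot10^{12}$ and has not been optimized. Theorem 3 shows that a constant below $3.6$ is possible for linear losses on the ball, if one drops the Lipschitz property (3) and the bound on the number of copies. It remains to find a practical construction with all of these properties. Comparator classes defined by higher-order differences are not covered by Definition 1.

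## A Proof of Lemma 1

Let $B=G/2$. Against $c_t=-B\epsilon_t$, every agent has expected loss zero. This gives the lower bound.

For the upper bound, define
$$H_t(c_1,\dots,c_t)=\mathbb E\sup_{v\in\mathcal V}\Big[-\sum_{j\le t}c_jv(\xi_j)+B\sum_{j>t}\epsilon_jv(\xi_j)\Big],$$
and play
$$p_t=\frac{H_t(c_{<t},-B)-H_t(c_{<t},B)}{2B}.\tag{7}$$
Since $v(\xi_t)\in I$, we have $p_t\in I$. The function $c\mapsto cp_t+H_t(c_{<t},c)$ is convex and equals $H_{t-1}(c_{<t})$ at $c=\pm B$. Hence $c_tp_t+H_t\le H_{t-1}$. Summing shows that the regret, which is $\sum_tc_tp_t+H_T$, is at most $H_0$. ∎

## B Proof of Lemma 2

**The decomposition.** We first find a decomposition such that, for $k=1,2$,
$$\|\Pi_{F_k}w\|\ge\|w\|/6\quad\text{whenever $w$ has at most $N/400$ nonzero coordinates.}\tag{8}$$
Let $\ell=\lfloor N/400\rfloor$. If $\ell=0$, any decomposition works. Otherwise $d\ge134$, and we apply a uniformly random orthogonal map to a fixed decomposition.

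By [8, Lemma 2.2], for a fixed unit vector $w$ and $0<\theta<1$,
$$\Pr\big[\|\Pi_{F_k}w\|^2\le\theta d/N\big]\le\exp\big(\tfrac d2(1-\theta+\ln\theta)\big).$$
With $\theta=1/3$, this gives $\Pr[\|\Pi_{F_k}w\|\le1/3]\le e^{-d/5}$.

The unit vectors with at most $\ell$ nonzero coordinates have a $1/6$-net of unit vectors of size at most
$$\binom N\ell13^\ell\le(13eN/\ell)^\ell\le(5200e)^{N/400}\le e^{d/10}.$$
So, with probability at least $1-2e^{-d/10}>0$, both projections of every net point have norm above $1/3$. The triangle inequality gives (8).

**The maps.** The case $r=0$ is trivial, so let $r>0$. Put $W=F_k^\perp\supseteq E$ and $\eta=71/72\ge\sqrt{35/36}$. By (8), $\|\Pi_Ww\|\le\eta\|w\|$ for every $w$ with at most $N/400$ nonzero coordinates.

Let $\tau_j$ clip each coordinate to $[-30\eta^jr,\,30\eta^jr]$. Define
$$w_0(u)=u,\qquad w_{j+1}(u)=\Pi_W\big(w_j(u)-\tau_j(w_j(u))\big).$$
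We claim that, for all $u,u'$ in the domain,
$$\|w_j(u)-w_j(u')\|\le\eta^j\|u-u'\|.\tag{9}$$

This is clear for $j=0$. Assume it for $j$. Since $w_j(0)=0$, we get $\|w_j(u)\|\le\eta^jr$. By Chebyshev's inequality, the residual $w_j(u)-\tau_j(w_j(u))$ has at most $N/900$ nonzero coordinates, and the same holds for $u'$. The difference of the two residuals thus has at most $N/450$ nonzero coordinates. Its norm is at most $\|w_j(u)-w_j(u')\|$, because $\mathrm{id}-\tau_j$ is 1-Lipschitz in each coordinate. Applying $\Pi_W$ proves (9) for $j+1$.

Now set $\kappa_{k,r}(u)=\sum_{j\ge0}\tau_j(w_j(u))$. Its sup norm is at most $30r/(1-\eta)=Mr$. By (9), its Lipschitz constant is at most $1/(1-\eta)=L$. Finally, $\Pi_W\tau_j(w_j)=w_j-w_{j+1}$, so the sum telescopes to $\Pi_W\kappa_{k,r}(u)=u$. This means $\kappa_{k,r}(u)\in u+F_k$. ∎

## C Proof of Theorem 1

We fix a round and drop the index $t$.

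**The algorithm is well defined.** The objective in Step 2 is convex and coercive, so it has a minimizer on $E\oplus F_1$. Some subgradient at the minimizer is orthogonal to this subspace, which gives the required $s\in F_2$.

The vector $\tilde g$ is either $g$ or its projection onto $n^\perp$. Hence $\|\tilde g\|\le\|g\|$, and Step 5 is defined. Lemma 2 gives $\|h\|_\infty\le2M\|g\|$, so
$$|c_i|\le\|g\|/4+\mu D/2\le G/2 .$$

**The linear term.** Let $w\in\mathcal K$. Since $x=\Pi_{\mathcal K}y$, we have $\langle n,x-w\rangle\ge0$. Also $\langle\tilde g,n\rangle\ge0$ by construction. Therefore
$$\langle g,x-w\rangle\le\langle\tilde g,x-w\rangle\le\langle\tilde g,y-w\rangle.\tag{10}$$
Next, $h\in\tilde g+F_2$ and $\beta z-\psi(w)\in\beta(y-w)+F_1$. The three subspaces are orthogonal, so
$$\langle h,\beta z-\psi(w)\rangle=\beta\langle\tilde g,y-w\rangle.\tag{11}$$
Finally, for each $i$, the choice of $s$ gives
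$$h_i(p_i-\beta z_i)\ge\big(M\|g\|-\|\kappa_{2,\|g\|}(\tilde g)\|_\infty\big)\,|p_i-\beta z_i|\ge0.\tag{12}$$
Together, (10)–(12) give $\langle h,p-\psi(w)\rangle\ge\beta\langle g,x-w\rangle$.

**The quadratic term.** Up to an additive constant, $q_{c_i}(v)$ equals $\frac{h_i}{8M}v+\frac\mu2(v-\psi_i(x))^2$. Hence
$$\begin{aligned}\frac1N\sum_i\big(q_{c_i}(p_i)-q_{c_i}(\psi_i(w))\big)&=\frac{\langle h,p-\psi(w)\rangle}{8M}+\frac\mu2\|p-\psi(x)\|^2-\frac\mu2\|\psi(w)-\psi(x)\|^2\\&\ge\frac\beta{8M}\langle g,x-w\rangle-\frac\mu{2C}\|x-w\|^2,\end{aligned}$$
where we used (3). Since $\beta/(8M)=1/C$, this is (4).

**Regret.** By convexity of $q_c$, replacing $\mathcal A$ by its mean does not increase its expected loss on any fixed sequence of contexts and coefficients. The mean algorithm is deterministic. Its regret bound therefore holds on every such sequence, including the one that copy $i$ actually receives. Apply (1) and (4) with $w=u(\xi_t)$, and sum over $t\in[a,b]$. ∎

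## D Proof of Theorem 2

**Lower bound.** Take any algorithm on $\mathcal K$. When it plays $x_t$, play $p_t=\langle e,x_t\rangle$ in the scalar game. This lies in $I$ because $\|x_t\pm\frac D2e\|\le D$. After observing $c_t$, give the algorithm the whole function
$$f_t(x)=c_t\langle e,x\rangle+\tfrac\mu2\|x\|^2.$$
Its gradient has norm at most $G/2+\mu D\le G$, so $f_t\in\mathbf F$. We have $q_{c_t}(p_t)\le f_t(x_t)$. For a scalar comparator $v$, the comparator $ve$ takes values in $\mathcal K$ and has the same losses and the same variation. Hence $V_{\rm sc}\le V(\mathcal K)$.

**Upper bound.** Inequality (5) controls the variations of the copies only on average. We therefore build a scalar algorithm that adapts to the budget. Let $\Delta=\min\{GD\sqrt T,\,G^2/\mu\}$, with $G^2/0=\infty$.

*Step 1: $\Delta\le32V_{\rm sc}$.* Constant comparators have variation zero. Fix a context sequence and let $c_t=G\epsilon_t/2$. Every agent has nonnegative expected loss.

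Put $\theta=\Delta/(4G\sqrt T)\le D/4$, and use the constant comparator $-\theta\operatorname{sign}(\sum_t\epsilon_t)$. Since $\mathbb E|\sum_t\epsilon_t|\ge\sqrt T/2$,
$$V_{\rm sc}\ge\frac{G\theta\sqrt T}4-\frac{\mu T\theta^2}2=\frac\Delta{16}-\frac{\mu\Delta^2}{32G^2}\ge\frac\Delta{32}.\tag{13}$$

*Step 2: enlarging the budget.* Choose a scalar algorithm $\mathcal A$ with regret at most $2V_{\rm sc}$ for the budget $P$. By passing to its mean, we may take it to be deterministic.

For $\lambda=2^j$, define $\mathcal A_j$ as follows. When its own copy of $\mathcal A$ proposes $p$, it plays $\bar p=\Pi_I(\lambda p)$. After observing $c$, it passes $\tilde c/\lambda$ to that copy, where
$$\tilde c=\begin{cases}c&\text{if }q_c'(\bar p)(\lambda p-\bar p)\ge0,\\-\mu\bar p&\text{otherwise.}\end{cases}$$
In both cases $|\tilde c/\lambda|\le G/2$. We claim that, for all $v\in I$,
$$q_c(\bar p)-q_c(v)\le q_{\tilde c}(\lambda p)-q_{\tilde c}(v)=\lambda^2\big(q_{\tilde c/\lambda}(p)-q_{\tilde c/\lambda}(v/\lambda)\big).$$

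The equality is direct. In the first case, the inequality follows from convexity of $q_c$. In the second case, $\bar p$ is an endpoint of $I$ and $q_c'(\bar p)(\bar p-v)\le0$. The left side is then at most $-\frac\mu2(\bar p-v)^2$, while the middle expression equals $\frac\mu2(\lambda p-\bar p)^2-\frac\mu2(\bar p-v)^2$.

Since $S(v/\lambda)=S(v)/\lambda$, the algorithm $\mathcal A_j$ has regret at most $2\cdot4^jV_{\rm sc}$ against every comparator $v$ with $S(v)\le2^jP$.

*Step 3: aggregation.* Let $J=\lceil\log_4N\rceil$. Let $\mathcal B$ play the exponentially weighted average of $\mathcal A_0,\dots,\mathcal A_J$, with prior weights proportional to $2^{-j-1}$ and learning rate $1/\Delta$. We use the standard bounds for this forecaster [5, Chapters 2 and 3], noting that $|q_c'|\le G$ on $I$.

- If $\Delta=G^2/\mu$, the losses are $1/\Delta$-exp-concave. The regret to $\mathcal A_j$ is at most $\Delta(j+1)\ln2$.
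- If $\Delta=GD\sqrt T$, each loss has range at most $GD$. The regret to $\mathcal A_j$ is at most $\Delta(j+1)\ln2+\Delta/8$.

Both bounds are at most $(j+1)\Delta\le32\cdot4^jV_{\rm sc}$. Therefore
$$\mathcal R^{\mathcal B}_{\rm sc}(v)\le34\cdot4^jV_{\rm sc}\qquad\text{if }S(v)\le2^jP\text{ and }j\le J.$$

*Step 4: lifting.* Let $S(u)\le P$, and let $j_i$ be the least $j\ge0$ with $S(\psi_i\circ u)\le2^jP$. By (5), it exists and is at most $J$. If $P=0$, then every $j_i=0$. Otherwise $4^{j_i}\le1+4S(\psi_i\circ u)^2/P^2$. In either case $\frac1N\sum_i4^{j_i}\le5$.

By Theorem 1, the deterministic algorithm $\mathtt{STV}(\mathcal B)$ has regret at most $170\,C\,V_{\rm sc}$ against all such $u$ simultaneously. ∎

## E Proofs of Theorems 3 and 4

**Proof of Theorem 3.** *Lower bounds.* Take a scalar reduction with constant $C'$. Let $\nu,\nu'$ be finitely supported probability measures on $\mathbb B$, and choose $p=\mathbb E_\nu\psi(u)$.

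Averaging (6) over $u\sim\nu$ gives $\langle g,x-\mathbb E_\nu u\rangle\le0$ for all $g\in\mathbb B$, so $x=\mathbb E_\nu u$. Averaging it over $u\sim\nu'$ then gives
$$\|\mathbb E_\nu u-\mathbb E_{\nu'}u\|\le\frac{C'}N\sum_i|\mathbb E_\nu\psi_i-\mathbb E_{\nu'}\psi_i|.$$
Given points $u_j\in\mathbb B$ and reals $a_j$, not all zero, let $\nu$ put mass proportional to $|a_j|$ at $\operatorname{sign}(a_j)u_j$. Let $\nu'$ be its reflection through the origin. With $\chi(u)=(\psi(u)-\psi(-u))/2\in[-1,1]^N$, we obtain
$$\Big\|\sum_ja_ju_j\Big\|\le\frac{C'}N\sum_i\Big|\sum_ja_j\chi_i(u_j)\Big|.\tag{14}$$

Thus $\chi$ maps an orthonormal basis to linearly independent vectors, so $N\ge d$. Applying (14) to each row of a matrix gives
$$\sum_{k,j}a_{kj}\langle g_k,u_j\rangle\le C'\max_i\sum_k\Big|\sum_ja_{kj}\chi_i(u_j)\Big|\le C'\max_{\sigma,\tau}\sum_{k,j}a_{kj}\sigma_k\tau_j .$$
Hence $C'\ge K_G(d)$.

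*Upper bound.* Fix $\delta\in(0,1)$ and a finite set $A\subset\mathbb B$ whose convex hull contains $(1-\delta)\mathbb B$. By the definition of $K_G(d)$ and the separation theorem, the matrix $(\langle g,u\rangle/K_G(d))_{g,u\in A}$ is a convex combination of rank-one sign matrices. Call its positive weights $\lambda_i$.

For each $w\in\mathbb B$, fix a representation of $(1-\delta)w$ as a convex combination of points of $A$. Averaging the signs accordingly gives functions $\phi_i,\psi_i:\mathbb B\to[-1,1]$ with
$$\langle g,u\rangle=K_G(d)(1-\delta)^{-2}\sum_i\lambda_i\phi_i(g)\psi_i(u).$$
For a large integer $n$, repeat term $i$ exactly $\lceil n\lambda_i\rceil$ times and multiply $\phi_i$ by $n\lambda_i/\lceil n\lambda_i\rceil$. This gives $\phi,\psi:\mathbb B\to[-1,1]^N$ with $\langle g,u\rangle=K'\langle\phi(g),\psi(u)\rangle$. Here $K'$ is arbitrarily close to $K_G(d)$ when $\delta$ is small and $n$ is large.

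Given $p$, let $z=\sum_ja_j\psi(u_j)$ be an $\ell_1$-nearest point to $p$ in $Z=\operatorname{span}\psi(\mathbb B)$. As in Appendix C, there is $s\in Z^\perp\cap[-1,1]^N$ with $s_i(p_i-z_i)=|p_i-z_i|$. Let $y=\sum_ja_ju_j$ and $x=\Pi_{\mathbb B}y$. Define $\tilde g$ as in Step 4 of Meta-algorithm 1, and set $c=(\phi(\tilde g)+s)/2$. Then $\langle c,p-z\rangle\ge0$, and (10) gives
$$\langle g,x-u\rangle\le\langle\tilde g,y-u\rangle=2K'\langle c,z-\psi(u)\rangle\le2K'\langle c,p-\psi(u)\rangle.\qquad∎$$

**Proof of Theorem 4.** Choose $T\ge d$ and unit vectors $w_1,\dots,w_T$, no two equal up to sign, whose empirical measure is within 1-Wasserstein distance $1/\sqrt d$ of the uniform measure on the sphere. Sufficiently many independent uniform points have these properties. Define
$$\Phi(\rho)=\min_{\sigma\in\{\pm1\}^T}\ \max_{s\ne t}\ \frac{\rho_{st}}{\|\sigma_sw_s-\sigma_tw_t\|^2}.$$
This function is nondecreasing and positively homogeneous.

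Against $f_t(x)=G\epsilon_t\langle w_t,x\rangle$, every agent has expected loss zero. The comparator $u(t)=-\epsilon_tw_t$ has $S(u)\le1$ and loss $-GT$. So $V(\mathcal K)\ge GT$.

A scalar comparator with $S(v)\le1$ has the form $v(t)=\varphi(\sigma_tw_t)$ for some signs $\sigma_t$ and, by Lipschitz extension, some 1-Lipschitz function $\varphi$ from the sphere to $[-1,1]$. Let $\bar\varphi$ be its spherical mean. The Poincaré inequality on the sphere bounds its variance by $1/(d-1)$. The functions $w\mapsto|\varphi(\pm w)-\bar\varphi|$ are 1-Lipschitz, so each has empirical mean at most $2/\sqrt{d-1}$. Hence
$$\sum_t\epsilon_tv(t)\le\Big|\sum_t\epsilon_t\Big|+\sum_t\big(|\varphi(w_t)-\bar\varphi|+|\varphi(-w_t)-\bar\varphi|\big)\le\Big|\sum_t\epsilon_t\Big|+\frac{4T}{\sqrt{d-1}}.$$
Lemma 1 and $T\ge d$ give $V_{\rm sc}\le\frac52GT/\sqrt{d-1}$. The bound (13) does not use concavity, so $V_{\rm sc}>0$. ∎

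## F Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** The formula follows from Theorem 2 and Lemma 1.

For the algorithm, use strategy (7) as the base algorithm in Appendix D. There are $N(J+1)$ copies of it. Estimate each action by averaging $O(T\log(2dT))$ fresh samples, using the same future signs in both terms of (7). Each sample lies in $I$ and requires two linear maximizations over the convex set $\{v:\mathcal X\to I\mid S(v)\le P\}$.

By Hoeffding's inequality, conditionally on the past, and a union bound, all estimates are within $D/\sqrt T$ of their targets with probability at least $1-1/T$. On this event, (13) shows that every copy has regret at most
$$V_{\rm sc}+GD\sqrt T/2\le17V_{\rm sc}.$$
Steps 2–4 of Appendix D and inequality (4) hold for each realization, so the total regret on this event is $O(V_{\rm sc})$. The complementary event contributes at most $GD\le32V_{\rm sc}$ in expectation.

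When $\mu=0$, Meta-algorithm 1 does not evaluate $\psi$. In place of $\kappa_{2,\|g\|}(\tilde g)$, it may use any point of $\tilde g+F_2$ with sup norm at most $M\|g\|$. Finding such a point and carrying out its Step 2 are the two linear programs. ∎

**Proof of Corollary 3.** Let $\gamma_\xi$ be independent standard Gaussians, and let $\partial A$ denote the edge boundary of $A$ in $\mathbb Z^2$. Ding and Wirth [9] show that
$$Y_m(\gamma)=\max_{\emptyset\ne A\subseteq[m]^2}\frac{\sum_{\xi\in A}\gamma_\xi}{|\partial A|}\qquad\text{satisfies}\qquad\mathbb EY_m=\Theta\big((\log m)^{3/4}\big).$$
Their theorem is phrased for lattice animals, and it implies this form for two reasons. First, the ratio of a set is a weighted average of the ratios of its connected components. Second, each ratio has variance $|A|/|\partial A|^2\le1/16$, so by Gaussian concentration a maximum over the choice of a root vertex adds only $O(\sqrt{\log m})$. The variance bound also gives $\operatorname{Var}Y_m\le1/16$.

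Let
$$\Gamma=\mathbb E\sup\Big\{\sum_{\xi\in[m]^2}\gamma_\xi v(\xi)\;:\;v:\mathcal X\to I,\ S(v)\le P\Big\}.$$

*Upper bound on $\Gamma$.* Decompose $v-v(\star)$ into its positive and negative level sets, whose perimeters integrate to $S(v)$. This gives
$$\sum_\xi\gamma_\xi v(\xi)\le\frac D2\Big|\sum_\xi\gamma_\xi\Big|+P\max\{Y_m(\gamma),Y_m(-\gamma)\}.$$
Hence $\Gamma=O(Dm+P(\log m)^{3/4})$.

*Lower bound on $\Gamma$.* The grid contains at least $m^{3/2}/4$ disjoint boxes of side $b=\lfloor m^{1/4}\rfloor$. Call a box good if it contains a set whose ratio is at least the median of $Y_b$. For large $m$, this median is $\Omega((\log m)^{3/4})$. The boxes are independently good with probability at least $1/2$. So, with probability at least $1/2$, at least half of them are good.

On that event, choose one such set $A_j$ in each good box. Each has perimeter at least four, so $\Lambda=\sum_j|\partial A_j|\ge m^{3/2}/2$. The comparator $v=(P/\Lambda)\sum_j\mathbf 1_{A_j}$ takes values in $[0,D/2]$ and satisfies $S(v)\le P$. Its objective value is $\Omega(P(\log m)^{3/4})$. The supremum is always nonnegative, so $\Gamma=\Omega(P(\log m)^{3/4})$.

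*From Gaussians to signs.* Let $X_\xi=n^{-1/2}\sum_{t:\xi_t=\xi}\epsilon_t$. By the mean central limit theorem [10], $X_\xi$ and $\gamma_\xi$ can be coupled, independently over $\xi$, so that $\mathbb E|X_\xi-\gamma_\xi|=O(n^{-1/2})$. Replacing $\gamma$ by $X$ therefore changes $\Gamma$ by $O(Dm^2/\sqrt n)=O(Dm)$. By Lemma 1,
$$\big|V_{\rm sc}-\tfrac G2\sqrt n\,\Gamma\big|=O(GD\sqrt T).$$
Together with $V_{\rm sc}\ge GD\sqrt T/32$ from (13), this gives
$$V_{\rm sc}=\Theta\big(GD\sqrt T+GP\sqrt n\,(\log m)^{3/4}\big).$$
Theorem 2 transfers this rate to $V(\mathcal K)$. ∎
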